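\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\area}{area}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title[Convex surfaces via intrinsic distances between extreme points]{Convex surfaces in $\R^3$ are determined by the intrinsic distances between their extreme points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask when a matrix of intrinsic distances determines the closed surface from which it was sampled. We prove that a convex body in $\R^3$ is determined up to congruence by the geodesic distances, measured along its boundary, between its extreme points. In particular, a convex three-dimensional polytope is determined by the finite matrix of geodesic distances between its vertices, with no information on edges or faces. This strengthens the uniqueness theorems of Alexandrov and Pogorelov, which require the whole intrinsic metric. The reason is variational: among closed convex surfaces containing points with the given distances, the original one is the only minimizer of area. For bodies with bounded ratio of diameter to inradius we prove a H\"older estimate, which allows errors in the distances and samples whose convex hull only approximates the body. For polytopes and exact data we compute a development of the surface from the distance matrix in a polynomial number of real operations.
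\end{abstract}

\maketitle

\section{Introduction}

Let $K\subset\R^3$ be a convex body, that is, a compact convex set with nonempty interior. Let $d_K$ be the intrinsic (geodesic) distance on $\partial K$. Suppose that we observe the numbers $d_{ij}:=d_K(x_i,x_j)$ for some points $\{x_i\}\subset\partial K$, and nothing else. We want to recover the points $x_i$ and the body $K$ up to a congruence of $\R^3$.

This is the reconstruction problem of Puchkin, Spokoiny, Stepanov and Trevisan~\cite{PSST}, with a stronger requirement on the answer. They look for some almost isometric embedding of a compact manifold, and point out that there are usually many. We ask for the original one. Closed convex surfaces are a natural class for this question, because for them the complete intrinsic metric is known to determine the embedding. The issue is whether a sample, possibly finite and far from dense, can do the same.

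\subsection*{Existing results and methods}
In manifold learning, the standard guarantees of recovery concern manifolds isometric to a convex Euclidean domain, where intrinsic distances are Euclidean; see, e.g.,~\cite{AP} for maximum variance unfolding. For curved manifolds and dense samples one can approximate the abstract Riemannian manifold~\cite{FIKLN}, or find an almost isometric configuration by the semidefinite program of~\cite{PSST}. Neither method aims at the original embedding.

The classical rigidity theorems do recover the embedding, but from richer data. Cauchy's theorem needs the faces of a convex polytope and their incidences. Alexandrov's theorem~\cite{Ale} needs a development, that is, a gluing of polygons isometric to the surface. Pogorelov's theorem~\cite{Pog} covers all closed convex surfaces and needs the distances between all pairs of their points. So does its quantitative form, due to Volkov~\cite{Vol}. Likewise, the algorithms of Bobenko and Izmestiev~\cite{BI} and of Kane, Price and Demaine~\cite{KPD}, which approximate the polytope, start from a development, as does the recent algorithm of Dubois~\cite{Dub} for its intrinsic Delaunay triangulation. A distance matrix does not say which pairs of points are joined by edges, nor in which order the shortest paths leave a point.

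Recovering a metric from distances between points of a subset is also the subject of boundary rigidity; see, e.g.,~\cite{PU}. From that theory we borrow the strategy of deducing rigidity from minimality of volume, due to Gromov~\cite{Gro} and developed by Burago and Ivanov~\cite{BuI}.

\subsection*{Our contribution}
We show that the extreme points suffice. If two convex bodies in $\R^3$ carry samples with the same distance matrix, and each sample contains the extreme points of its body, then one congruence matches both the bodies and the samples (Theorem~\ref{th_main}). To our knowledge this is new even for polytopes, where it gives exact reconstruction of a closed surface from the distances between its vertices alone.

The theorem follows from a variational principle: $\partial K$ is the unique closed convex surface of least area that contains an isometric copy of the set of extreme points of $K$. The proof is quantitative. For bodies with bounded ratio of diameter to inradius it gives a H\"older bound in terms of the errors in the distances and of the gaps between the bodies and the convex hulls of their samples. No smoothness, reach or density assumption is made. Our work consists in passing from the sample to the whole intrinsic metric; the last step, from that metric to the embedding, is the theorem of Pogorelov and Volkov.

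For polytopes the same passage can be made by an exact algorithm. It turns the distance matrix of any finite sample containing the vertices into a development, with a number of real operations polynomial in the size of the sample (Theorem~\ref{th_alg}). It needs no a priori geometric parameters.

\subsection*{Plan of the paper}
Section~\ref{sec_not} collects the known results that we use. Section~\ref{sec_methods} shows on small examples that the usual methods do not recover a polytope from these data. Rigidity and stability are proved in Section~\ref{sec_var}, and the algorithm is given in Section~\ref{sec_alg}. The appendix contains two topological lemmata.

\section{Notation and preliminaries}\label{sec_not}

We write $|\cdot|$ for the Euclidean norm, $B_s(x)$ for an open Euclidean ball, $\ell$ for length and $\per$ for the perimeter of a plane convex set. A \emph{congruence} is any isometry of $\R^3$. Convex surfaces always carry their intrinsic distance.

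A \emph{sample} of $\partial K$ is a family $\{x_i\}_{i\in I}\subset\partial K$, finite or infinite. It is \emph{$\eta$-spanning} if the Hausdorff distance $d_H(K,\conv\{x_i\})$ is at most $\eta$. A sample containing all extreme points is $\eta$-spanning for every $\eta>0$.

For $r\in(0,1)$ let $\mathcal K_r$ be the class of convex bodies with $B_r(0)\subset K\subset\overline{B_1(0)}$. The letters $c,C,C_0,C_1,\dots$ denote positive constants depending only on $r$; the values of $c$ and $C$ may change from line to line. For $K\in\mathcal K_r$, the radial projection of $\partial K$ onto the unit sphere is $C$-bi-Lipschitz, and
\[
|p-q|\le d_K(p,q)\le C|p-q|.
\]
Thus an intrinsic ball of radius $s\le1$ has area between $cs^2$ and $Cs^2$. The nearest point projection $\pi_K\colon\R^3\to K$ is $1$-Lipschitz and maps the complement of the interior of $K$ to $\partial K$.

A convex surface has nonnegative curvature in the sense of Alexandrov~\cite[Chapter~10]{BBI}. Hence the angles of a geodesic triangle are at least its \emph{comparison angles}, which are those of the plane triangle with the same sides. Also, for a point $p$ and a constant speed shortest path $\gamma\colon[0,1]\to\partial K$ from $a$ to $b$,
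\begin{equation}\label{eq_cbb}
d_K^2(p,\gamma(t))\ge(1-t)\,d_K^2(p,a)+t\,d_K^2(p,b)-t(1-t)\,d_K^2(a,b).
\end{equation}
We use the following special cases of three published theorems.
\begin{itemize}
\item[(A)] (Lang and Schroeder~\cite{LS}.) Every $1$-Lipschitz map from a subset of $(\partial K,d_K)$ to $\R^3$ extends to a $1$-Lipschitz map on $\partial K$.
\item[(B)] (Li~\cite{Li}.) A $1$-Lipschitz map of $\partial K'$ onto $\partial K$ is an isometry if the two surfaces have equal areas.
\item[(C)] (Volkov~\cite{Vol}.) There is an absolute constant $\alpha>0$ with the following property. Let $K,K'\in\mathcal K_r$, and let a homeomorphism $h\colon\partial K'\to\partial K$ change all intrinsic distances by at most $\varepsilon$. Then it changes all Euclidean distances by at most $C\varepsilon^\alpha$. The case $\varepsilon=0$ is Pogorelov's theorem~\cite{Pog}: an isometry of closed convex surfaces is the restriction of a congruence.
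\end{itemize}

\section{Main existing methods}\label{sec_methods}

The usual methods treat some or all of the observed distances as Euclidean ones. The next two examples show what this does to a polytope.

\begin{example}
Sample the vertices of the regular octahedron with unit edges. Opposite vertices are at intrinsic distance $\sqrt3$ and at Euclidean distance $\sqrt2$. The doubly centered matrix $-\frac12(d_{ij}^2)$ has the eigenvalue $3/2$ three times and $-1/2$ twice. Classical multidimensional scaling therefore returns an octahedron with edges $\sqrt{3/2}$.

The semidefinite program of~\cite{PSST} minimizes the distortion of the distances below a threshold, subject to $|x_i-x_j|\ge\kappa d_{ij}$ for all pairs. Let the threshold lie between $1$ and $\sqrt3$, and let $\kappa<\sqrt{2/3}$. The true Gram matrix is then optimal. So is its convex combination, with a small weight, with the Gram matrix of the regular five-dimensional simplex with unit edges. This second solution spans five dimensions.
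\end{example}

\begin{example}\label{ex_rhombus}
Consider the polytope with vertices $(\pm1,0,0)$, $(0,\pm b,-h)$ and $(0,0,-1)$, where $0<h<b\ll1$. The smallest intrinsic distance between vertices is that between $(0,\pm b,-h)$. These two vertices are not joined by an edge, and their intrinsic distance exceeds the Euclidean one. A method that preserves all distances below a threshold as Euclidean distances, such as maximum variance unfolding with equality constraints, thus excludes the true configuration as soon as it imposes any constraint.
\end{example}

\section{Variational setting}\label{sec_var}

Let $K,K'\subset\R^3$ be convex bodies with samples $\{x_i\}_{i\in I}\subset\partial K$ and $\{x_i'\}_{i\in I}\subset\partial K'$. Put
\[
d_{ij}:=d_K(x_i,x_j),\qquad d'_{ij}:=d_{K'}(x'_i,x'_j).
\]

\begin{theorem}\label{th_main}
The following assertions hold.
\begin{itemize}
\item[(i)] Suppose that $\{x_i\}$ contains all extreme points of $K$ and that $d_{ij}=d'_{ij}$ for all $i,j$. Then
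\[
\area(\partial K')\ge\area(\partial K).
\]
Equality holds if and only if there is a congruence $U$ with $UK'=K$ and $Ux'_i=x_i$ for all $i$.
\item[(ii)] If, in addition, $\{x_i'\}$ contains all extreme points of $K'$, then such a congruence exists.
\item[(iii)] Let $K,K'\in\mathcal K_r$ and $0<\eta\le1$. Suppose that both samples are $\eta$-spanning and that $|d_{ij}-d'_{ij}|\le\eta$ for all $i,j$. Then there is a congruence $U$ with
\[
d_H(UK',K)+\sup_i|Ux'_i-x_i|\le C\eta^{\beta},
\]
where $C$ depends only on $r$, and $\beta:=\alpha/80$ with $\alpha$ from~{\rm(C)}.
\end{itemize}
\end{theorem}

We first comment on the hypotheses.

\begin{remark}
The assumption in~(ii) is needed for both samples. The four vertices of a regular tetrahedron have the same distance matrix as four points of a suitable round sphere.

Moreover, no finite sample that misses a vertex $v$ of a polytope can determine it. Shortest paths do not pass through $v$, so $d_K(x_i,v)+d_K(v,x_j)>d_{ij}$ for all $i,j$. Cutting off a small enough neighborhood of $v$ therefore leaves the matrix unchanged.
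\end{remark}

\begin{remark}
We have not tried to optimize $\beta$. It cannot exceed $1/2$. Indeed, sample the vertices of a tetrahedron and the center of one face, and raise this center to height $h$. The intrinsic distances change by $O(h^2)$, while the Euclidean distance from the center to the opposite vertex changes by order $h$.
\end{remark}

\begin{remark}
The analogue of~(ii) in $\R^2$ is false, since convex quadrilaterals flex. Our proof uses that the surface is two-dimensional, and we do not know whether~(ii) holds in $\R^n$ for $n\ge4$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{th_main}]
The main work is done in Lemma~\ref{lm_key} below. We deduce the theorem from it in three steps.

\emph{Step 1: assertions (i) and (ii).} After translations and a common dilation, $K,K'\in\mathcal K_r$ for some $r$. The hypotheses of Lemma~\ref{lm_key} hold for every $\eta>0$, so its part~(a) gives the inequality in~(i).

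Suppose that the areas are equal. Part~(b) gives maps $\Phi_\eta$, and a subsequence converges uniformly, as $\eta\to0$, to a $1$-Lipschitz map $\Phi\colon\partial K'\to\partial K$ with $\Phi(x_i')=x_i$. This map is onto. Otherwise the maps of the subsequence would eventually omit a fixed ball, whereas the omitted area tends to zero. By~(B), $\Phi$ is an isometry, and by~(C) it is the restriction of a congruence. The converse implication is obvious, so~(i) is proved. In case~(ii) the inequality holds in both directions, and the areas are equal.

\emph{Step 2: the intrinsic metrics are close.} Assume the hypotheses of~(iii). They are symmetric in $K$ and $K'$, and so is the conclusion. Put
\[
E(K):=\int_{\partial K}\int_{\partial K}d_K(p,q)\,dp\,dq,
\]
where the integrals are taken with respect to area. We may assume $E(K')\le E(K)$.

Lemma~\ref{lm_key}(a), with the two bodies interchanged, gives the hypothesis of part~(b). Let $\Phi$ be the resulting map. Put $\sigma:=\eta^{1/16}$, and let $\Lambda:=1+C\sigma$ bound the Lipschitz constant of $\Phi$. The function
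\[
w(p,q):=\Lambda\, d_{K'}(p,q)-d_K(\Phi(p),\Phi(q))
\]
is nonnegative, bounded by $C$, and $C$-Lipschitz. For every Borel set $A\subset\Phi(\partial K')$ we have $\area(\Phi^{-1}(A))\ge\Lambda^{-2}\area(A)$, and $\Phi$ omits area at most $C\sigma$. Hence
\[
\iint d_K(\Phi(p),\Phi(q))\,dp\,dq\ge E(K)-C\sigma,
\]
and so $\iint w\le \Lambda E(K')-E(K)+C\sigma\le C\sigma$.

If $w(p,q)=s$, then $w\ge s/2$ on a product of two balls of radius $cs$. Therefore $s^5\le C\sigma$. We conclude that
\begin{equation}\label{eq_GH}
|d_K(\Phi(p),\Phi(q))-d_{K'}(p,q)|\le C\eta^{1/80}\quad\text{for all }p,q\in\partial K'.
\end{equation}

\emph{Step 3: the embeddings are close.} By~\eqref{eq_GH} and Lemma~\ref{lm_homeo}, there is a homeomorphism $h\colon\partial K'\to\partial K$ within $C\eta^{1/80}$ of $\Phi$. By~(C), it changes Euclidean distances by at most $C\eta^\beta$.

Choose four points of $\partial K'$ spanning a tetrahedron of volume at least $c$. Comparing Gram matrices, we find a congruence $U$ that is within $C\eta^\beta$ of $h$ at these four points. Any point of $\R^3$ is recovered from its squared distances to them by solving a linear system whose inverse is bounded by $C$. Hence $|h-U|\le C\eta^\beta$ on all of $\partial K'$. Since $h$ is onto and $|\Phi(x_i')-x_i|\le C\sigma$, assertion~(iii) follows.
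\end{proof}

It remains to prove the lemma used above. In it, only the first sample is required to span.

\begin{lemma}\label{lm_key}
Let $K,K'\in\mathcal K_r$ and $0<\eta\le1$. Suppose that $\{x_i\}$ is $\eta$-spanning and that $|d_{ij}-d'_{ij}|\le\eta$ for all $i,j$.
\begin{itemize}
\item[(a)] One has $\area(\partial K')\ge\area(\partial K)-C_0\eta^{1/4}$.
\item[(b)] If also $\area(\partial K')\le\area(\partial K)+C_0\eta^{1/4}$, then there is a map $\Phi\colon\partial K'\to\partial K$ with Lipschitz constant at most $1+C\eta^{1/16}$ such that
\[
\area\big(\partial K\setminus\Phi(\partial K')\big)\le C\eta^{1/16},\qquad \sup_i|\Phi(x_i')-x_i|\le C\eta^{1/16}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
We may assume that $\eta$ is small in terms of $r$. Otherwise~(a) is trivial, and a constant map satisfies~(b).

We may also assume that $\partial K'$ is smooth, at the price of having only $|d_{ij}-d'_{ij}|\le2\eta$ and $K'\in\mathcal K_{r/2}$. To see this, take a smooth convex body $K''$ with $(1-\varepsilon)K'\subset K''\subset K'$. The projection $\pi_{K''}$ is a $1$-Lipschitz map of $\partial K'$ onto $\partial K''$. Projecting further onto $(1-\varepsilon)K'$ shows that it decreases intrinsic distances by at most $C\varepsilon$. For small $\varepsilon$ we apply the smooth case to $K''$ and the projected sample. We then use $\area(\partial K'')\le\area(\partial K')$ and compose the resulting map with $\pi_{K''}$.

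\emph{Step 1: a short map into $\R^3$.} Choose a maximal set of indices on which $d'_{ij}\ge\sqrt\eta$ for $i\ne j$. For these indices
\[
|x_i-x_j|\le d_{ij}\le(1+2\sqrt\eta)\,d'_{ij},
\]
so the map $x_i'\mapsto x_i/(1+2\sqrt\eta)$ is $1$-Lipschitz on them. Extend it by~(A), mollify it, and contract it slightly. Every sample point of $\partial K'$ is within $\sqrt\eta$ of a chosen one. We thus obtain a smooth $1$-Lipschitz map $f\colon\partial K'\to\R^3$ with
\begin{equation}\label{eq_f}
|f(x_i')-x_i|\le C\sqrt\eta\quad\text{for all }i\in I.
\end{equation}
Fix $R\le C$ such that $K$ and $f(\partial K')$ lie in $B_R(0)$.

Let $P$ be the convex hull of finitely many $x_i$, chosen so that $d_H(P,K)\le2\eta$. Comparing support functions gives $(1-2\eta/r)K\subset P$. Let $[x_i,x_j]$ be an edge of $P$. After dilation by $(1-2\eta/r)^{-1}$ it misses the interior of $K$. Projecting the dilated edge to $\partial K$, we get $d_{ij}\le|x_i-x_j|+C\eta$.

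Now let $q$ lie on a shortest path of $\partial K'$ from $x'_i$ to $x'_j$. The last estimate and~\eqref{eq_f} give
\[
|f(q)-x_i|+|f(q)-x_j|\le|x_i-x_j|+C\sqrt\eta.
\]
Hence, for $\delta:=C\eta^{1/4}$,
\begin{equation}\label{eq_edge}
\operatorname{dist}\big(f(q),[x_i,x_j]\big)\le\delta.
\end{equation}
We take $\delta$ larger than the bound in~\eqref{eq_f}. Put $L:=(1-C_1\delta)K$, with $C_1$ so large that the closed $\delta$-neighborhood of $L$ lies in the interior of $P$.

\emph{Step 2: plane sections.} Write planes as $H=\{\nu\cdot x=t\}$ with $|\nu|=1$. We claim that for almost every plane $H$ meeting $L$ there is a smooth simple closed curve $\Gamma_H\subset f^{-1}(H)$ with
\begin{equation}\label{eq_hull}
\conv f(\Gamma_H)\supset L\cap H.
\end{equation}

For almost every $\nu$, the function $\nu\cdot x$ attains its maximum and its minimum over $P$ at single vertices $x_a$ and $x_b$. By~\eqref{eq_f} and the choice of $L$, the points $f(x_a')$ and $f(x_b')$ lie on opposite sides of $H$. By Sard's theorem, for almost every $t$ the set $f^{-1}(H)$ is a finite union of disjoint smooth circles. Since $\partial K'$ is a sphere, one of these circles separates $x_a'$ from $x_b'$. Call it $\Gamma_H$.

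Let $v$ be any unit vector orthogonal to $\nu$, and put $\Pi(x):=(v\cdot x,\nu\cdot x)$. The \emph{right boundary} of the polygon $\Pi(P)$ consists of the points whose first coordinate is largest for a given second coordinate. Its preimage in $P$ is a connected union of faces, so it contains an edge path from $x_b$ to $x_a$. Replace each edge $[x_i,x_j]$ of this path by a shortest path from $x_i'$ to $x_j'$. The resulting path in $\partial K'$ meets $\Gamma_H$ at some point $q$. By~\eqref{eq_edge}, the point $\Pi(f(q))$ is within $\delta$ of a point $z$ of the right boundary.

Suppose that some $y\in L\cap H$ has $v\cdot y\ge v\cdot f(q)$. Then the point $z+\Pi(y)-\Pi(f(q))$ is within $\delta$ of $\Pi(y)$, so it is interior to $\Pi(P)$. But its second coordinate equals that of $z$, and its first coordinate is at least that of $z$. This contradicts the choice of $z$. Thus $v\cdot f(q)>\max_{y\in L\cap H}v\cdot y$. As $v$ was arbitrary, \eqref{eq_hull} follows.

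A closed plane curve is at least as long as the perimeter of its convex hull. Hence
\begin{equation}\label{eq_chain}
\ell(f^{-1}(H))\ge\ell(\Gamma_H)\ge\ell(f|_{\Gamma_H})\ge\per\big(\conv f(\Gamma_H)\big)\ge\per(L\cap H).
\end{equation}
In particular the \emph{excess}
\[
e(H):=\ell(f^{-1}(H))-\per(L\cap H)
\]
is nonnegative for almost every plane, whether or not it meets $L$.

\emph{Step 3: proof of (a).} Let $dH:=\frac4\pi\,d\nu\,dt$, where $d\nu$ is the uniform probability measure on the unit sphere. The projection of $\nu$ to a fixed plane has mean length $\pi/4$. So the coarea formula gives Crofton's identity
\[
\int\per(L\cap H)\,dH=\area(\partial L).
\]
At each point, $df$ has norm at most one and its image lies in a plane. Hence $|\nabla(\nu\cdot f)|$ is at most the length of the projection of $\nu$ to that plane. The coarea formula now gives
\begin{equation}\label{eq_coarea}
\int\ell(B\cap f^{-1}(H))\,dH\le\area(B)\quad\text{for every Borel set }B\subset\partial K'.
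\end{equation}
Taking $B=\partial K'$, we obtain
\begin{equation}\label{eq_area}
\area(\partial K')\ge\area(\partial L)+\int e(H)\,dH.
\end{equation}
Since $\area(\partial L)\ge\area(\partial K)-C\delta$, this proves~(a).

From now on assume the hypothesis of~(b), so that $\area(\partial K')\le\area(\partial L)+C\delta$. Then~\eqref{eq_area}, and~\eqref{eq_coarea} applied to the complement of $B$, give
\begin{equation}\label{eq_tight}
\int e(H)\,dH\le C\delta,\qquad \area(B)\le\int\ell(B\cap f^{-1}(H))\,dH+C\delta.
\end{equation}
Put $\tau:=C_2\delta^{1/4}$, where $C_2\geq 1$ is chosen in the next step. By~\eqref{eq_hull}, \eqref{eq_chain} and Lemma~\ref{lm_curve}, almost every plane $H$ has the following property, with $c$ independent of $C_2$.
\begin{itemize}
\item[$(*)$] If $e(H)<c\tau^2$, $y\in H$ and $B_\tau(y)\subset L$, then the curve $f|_{\Gamma_H}$ misses $y$ and has winding number $\pm1$ around $y$ in $H$.
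\end{itemize}

\emph{Step 4: the image of $f$ avoids the deep interior of $K$.} Suppose that $B_{2\tau}(f(q))\subset L$ for some $q\in\partial K'$. Let $B$ be the intrinsic ball of radius $\tau$ around $q$. We claim that
\[
\ell(B\cap f^{-1}(H))\le C\tau^{-2}e(H)\quad\text{for almost every }H.
\]
If $H$ misses $L$, the left side vanishes. If $H$ meets $L$ and $\Gamma_H$ misses $B$, the left side is at most $\ell(f^{-1}(H))-\ell(\Gamma_H)\le e(H)$. If $\Gamma_H$ meets $B$, then $(*)$ forces $e(H)\ge c\tau^2$, and the left side is at most $e(H)+2\pi\le C\tau^{-2}e(H)$. This proves the claim.

By~\eqref{eq_tight} we get $c\tau^2\le\area(B)\le C\tau^{-2}\delta$. This is false if $C_2$ is large enough, and we fix such a $C_2$. So there is no such $q$.

Choose $\lambda=1-C\tau$ so that the $2\tau$-neighborhood of $M:=\lambda K$ lies in $L$. We have shown that $f(\partial K')$ is disjoint from $M$. Hence $F:=\pi_M\circ f$ maps $\partial K'$ to $\partial M$. It does not increase lengths, so it is $1$-Lipschitz for the intrinsic distances.

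\emph{Step 5: the map $F$ is almost onto.} Let $y_1,y_2\in\partial M$ be two points omitted by $F$. Put $\rho:=|y_1-y_2|>0$, $u:=(y_1-y_2)/\rho$ and $m:=(y_1+y_2)/2$. From each of them draw an outer normal ray of $M$, up to the sphere $\partial B_R(0)$. The two rays, the segment $[y_1,y_2]$ and an arc of this sphere form a closed curve $Z$. It is disjoint from $f(\partial K')$, because the segment lies in $M$ and the rays project to $y_1$ and $y_2$.

By convexity of $M$, we have $u\cdot(x-m)\ge\rho/2$ on the first ray and $u\cdot(x-m)\le-\rho/2$ on the second. Consider the planes
\[
H=\{\nu\cdot(x-m)=t\},\qquad|\nu-u|<\frac{\rho}{16R},\quad|t|<\frac\rho8.
\]
They form a set of measure at least $c\rho^3$. Inside $B_R(0)$, each of them meets $Z$ exactly once, transversally, at a point $y$ of the segment. So the linking number of $f|_{\Gamma_H}$ with $Z$ is, up to sign, its winding number around $y$. This linking number is zero, since $\Gamma_H$ bounds a disc in $\partial K'$ and the image of the disc misses $Z$.

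By $(*)$, almost all these planes have $e(H)\ge c\tau^2$. Then~\eqref{eq_tight} gives $\rho^3\tau^2\le C\delta\le C\tau^4$. So the set omitted by $F$ has diameter at most $C\tau^{2/3}$, and hence area at most $C\tau^{4/3}$.

Finally put $\Phi:=\lambda^{-1}F$. Each $x_i$ is within $C\tau$ of $M$, so~\eqref{eq_f} gives $|\Phi(x_i')-x_i|\le C\tau$. Since $\tau\le C\eta^{1/16}$, the map $\Phi$ has all the properties stated in~(b).
\end{proof}

\section{Discrete setting and algorithm}\label{sec_alg}

In this section $K$ is a three-dimensional convex polytope. A \emph{development} of $\partial K$ is a finite collection of convex plane polygons, with their sides glued in pairs, such that the resulting surface is isometric to $\partial K$. A \emph{real operation} is an arithmetic operation, a square root or a comparison.

\begin{theorem}\label{th_alg}
There is an algorithm with the following property. Its input is the exact matrix $\{d_{ij}\}$ of $N$ distinct points of $\partial K$ that include all vertices of $K$. Using a number of real operations polynomial in $N$, it decides which points are vertices and returns a development of $\partial K$ with these vertices marked.
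\end{theorem}

\begin{remark}
The output is the intrinsic surface. It determines $K$, and it is the kind of input from which the methods of~\cite{BI,KPD} approximate the coordinates of the vertices. We make no claim about the cost of that second stage.

The algorithm does not identify the edges of $K$. It finds a family of flat triangles that is known to contain a triangulation of $\partial K$, and computes how they overlap. The test for flat triangles is modeled on Tutte's description of the faces of a $3$-connected planar graph as its induced nonseparating cycles~\cite{Tut}.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{th_alg}]
\emph{Step 1: finding the vertices.} A sample point $z$ is not a vertex if and only if there are sample points $a,b,c$, different from $z$ but not necessarily from each other, whose three comparison angles at $z$ add up to $2\pi$. Indeed, a point that is not a vertex lies in the relative interior of a segment or a triangle spanned by vertices of one face. At a vertex, on the other hand, the sum is at most the total angle, which is less than $2\pi$. This test is algebraic in the $d_{ij}$.

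Discard the points that are not vertices. For the analysis, fix one shortest path $\gamma_{ij}$ for each unordered pair of vertices. Shortest paths do not branch and do not pass through vertices. So two different paths $\gamma_{ij}$ have at most one common point.

\emph{Step 2: certifying that two paths are disjoint.} For four distinct indices and $s,t\in[0,1]$, put
\begin{multline*}
Q(s,t):=(1-s)(1-t)d_{ik}^2+(1-s)t\,d_{il}^2+s(1-t)d_{jk}^2+st\,d_{jl}^2\\
-s(1-s)d_{ij}^2-t(1-t)d_{kl}^2 .
\end{multline*}
Call the pairs $ij$ and $kl$ \emph{separated} if $Q>0$ on $[0,1]^2$. This can be checked in a bounded number of operations. Two applications of~\eqref{eq_cbb} give
\[
d_K^2(\gamma_{ij}(s),\gamma_{kl}(t))\ge Q(s,t).
\]
Hence the paths of separated pairs are disjoint.

Suppose now that both paths are straight segments of $\R^3$. Then $d_{ij}$ and $d_{kl}$ are Euclidean distances, and the other four distances are at least the Euclidean ones. Therefore $Q(s,t)\ge|\gamma_{ij}(s)-\gamma_{kl}(t)|^2$. So two disjoint straight segments in $\partial K$ with endpoints at vertices are always separated.

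\emph{Step 3: certifying flat triangles.} For a triple $T=\{i,j,k\}$, form the graph on the remaining vertices whose edges are the pairs separated from each of $ij$, $jk$ and $ki$. Call $T$ \emph{admissible} if this graph is connected.

For an admissible triple, all remaining vertices lie on one side of the simple closed curve $\gamma_{ij}\cup\gamma_{jk}\cup\gamma_{ki}$. The other side is a flat disc bounded by three geodesics. Its angles add up to $\pi$ by the Gauss--Bonnet formula, so it is a Euclidean triangle. We denote it also by $T$. Let $\Delta_T$ be a plane triangle with sides $d_{ij},d_{jk},d_{ki}$, and let $\iota_T\colon\Delta_T\to\partial K$ be the length-preserving embedding onto $T$.

An \emph{overlap} of admissible triangles $T$ and $V$ is a triple $(T,V,g)$, where $g$ is an isometry of the plane such that $\iota_T=\iota_V\circ g^{-1}$ on a nonempty open subset of $\Delta_T\cap g\Delta_V$. Local isometries of a connected domain that agree on an open set agree everywhere. So this equality then holds on all of $\Delta_T\cap g\Delta_V$. Overlaps correspond to the components of the intersection of the interiors of $T$ and $V$. These components are regions cut out by at most six paths, any two of which meet at most once. So each pair $T,V$ has a bounded number of overlaps.

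Call admissible triangles $\{i,j,k\}$ and $\{i,j,l\}$, $k\ne l$, \emph{neighbors} if $ik$ is separated from $jl$ and $il$ is separated from $jk$. Neighbors lie on opposite sides of $\gamma_{ij}$. Otherwise, placing their plane models on the same side of a common base would give an overlap. Neither apex could lie in the other model, since an admissible triangle contains only its own three vertices. So either $ik$ would meet $jl$, or $il$ would meet $jk$, contrary to Step~2.

Let $\mathcal T$ be a triangulation of $\partial K$ obtained by drawing diagonals in the faces. Deleting the vertices of one of its triangles leaves a connected graph. By Step~2, all triangles of $\mathcal T$ are admissible, and adjacent ones are neighbors. Thus $\mathcal T$ lies in one connected component $\mathcal C_0$ of the neighbor relation. The algorithm does not know which component this is, so it performs Steps~4 and~5 for every component $\mathcal C$.

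\emph{Step 4: computing the overlaps.} Orient the triangles of $\mathcal C$ so that neighbors induce opposite orientations on their common side. These orientations come from one orientation of $\partial K$. Hence, for any two triangles of $\mathcal C$ with a common side, we know whether they lie on the same side of it. Record triples by the following rules, until no new one appears.
\begin{itemize}
\item[(R1)] If $T$ and $V$ lie on the same side of a common side, record the triple that matches this side. The case $T=V$ is included.
\item[(R2)] Suppose that $(T,V,g)$ is recorded and that $W$ is a neighbor of $V$. If their common side, placed by $g$, meets the interior of $\Delta_T$, record the triple $(T,W,g')$ obtained by unfolding $\Delta_W$ across that side.
\item[(R3)] If $(T,V,g)$ and $(T,W,g')$ are recorded and $\Delta_T\cap g\Delta_V\cap g'\Delta_W$ has nonempty interior, record $(V,W,g^{-1}g')$. In particular, $(V,T,g^{-1})$ is recorded.
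\end{itemize}
Every recorded triple is an overlap. So there are $O(N^6)$ of them, and the process takes polynomially many operations.

We claim that for $\mathcal C=\mathcal C_0$ every overlap is recorded. Call $T\in\mathcal C_0$ \emph{complete} if all its overlaps with triangles of $\mathcal T$ are recorded. The edges of $\mathcal T$ cut the interior of $T$ into pieces, one for each such overlap, and~(R2) passes from a piece to the adjacent ones. Hence $T$ is complete as soon as one of these overlaps is recorded. By~(R1), all triangles of $\mathcal T$ are complete.

Let $T$ be complete, and let $V$ be its neighbor across a side $\gamma$. If $\gamma$ is an edge of $\mathcal T$, then~(R1) records an overlap of $V$ with a triangle of $\mathcal T$. Otherwise $\gamma$ passes through the interior of some $D\in\mathcal T$. The overlap of $D$ and $T$ at that place is recorded, and~(R2) records an overlap of $D$ and $V$. In both cases $V$ is complete. So all triangles of $\mathcal C_0$ are complete. Any overlap of two of them meets the interior of a triangle of $\mathcal T$, and is therefore recorded by~(R3). This proves the claim.

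\emph{Step 5: assembling the surface.} Cut each $\Delta_T$ along the sides of the triangles $g\Delta_V$, for all recorded $(T,V,g)$. No cut ends inside $\Delta_T$, since the interior of $T$ contains no vertex. So the pieces are convex polygons, and there are polynomially many of them. Identify two pieces when a recorded overlap maps one onto the other.

Glue two sides of the resulting polygons when, for some representatives, they are the common side of two pieces of one triangle, or they coincide along the common side of two neighbors. Accept the outcome as a \emph{candidate} if every side is glued to exactly one other side.

For $\mathcal C_0$, the polygons are exactly the cells into which the sides of all triangles of $\mathcal C_0$ divide $\partial K$. These cells meet along whole sides, since the paths cross transversally and end only at vertices. Two adjacent cells lie in one triangle of $\mathcal T$ or in two adjacent ones, so they are glued. Thus $\mathcal C_0$ gives a candidate, and this candidate is a development of $\partial K$.

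Any candidate is a closed surface, and the maps $\iota_T$ induce a map from it to $\partial K$. Glued polygons are sent to opposite sides of their common side, so this map is a local isometry away from the corners. It is therefore a branched covering. The area of the candidate equals the degree times $\area(\partial K)$, and the map is an isometry when the degree is one. The algorithm returns a candidate of least area.
\end{proof}

\appendix

\section{Auxiliary lemmata on curves and surfaces}

\begin{lemma}\label{lm_curve}
Let $\gamma\colon S^1\to\R^2$ be a closed Lipschitz curve with $|\gamma|\le R$, whose convex hull $D$ contains the disc of radius $\tau$ around the origin. If
\[
\ell(\gamma)-\per(D)<\frac{\tau^2}{32R},
\]
then $\gamma$ misses the origin and has winding number $\pm1$ around it.
\end{lemma}

\begin{proof}
Write lines as $\{\nu\cdot x=t\}$ with $\nu=(\cos\theta,\sin\theta)$ and $t>0$, and use the measure $d\theta\,dt$. For each line, count the parameters $s$ for which $\gamma(s)$ lies on it. By the Cauchy--Crofton formula this count has integral $2\ell(\gamma)$. It is at least two on the lines meeting the interior of $D$, and these have measure $\per(D)$. So the lines with count at least three have measure less than $\tau^2/(16R)$.

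Divide the circle of directions into arcs of length between $\tau/(8R)$ and $\tau/(4R)$. By the previous estimate we can choose $\nu_k$ in the $k$-th arc and $t_k\in(0,\tau/2)$ such that the line $\{\nu_k\cdot x=t_k\}$ has count two. The curve has points on both sides of this line. Hence $A_k:=\{s:\nu_k\cdot\gamma(s)>t_k\}$ is an arc of $S^1$.

Let $s_k$ maximize $\nu_k\cdot\gamma$. Then $\nu_k\cdot\gamma(s_k)\ge\tau$ and $|\nu_{k+1}-\nu_k|\le\tau/(2R)$, so $s_k\in A_k\cap A_{k+1}$. Joining $s_{k-1}$ to $s_k$ inside $A_k$, cyclically, gives a loop in the set $\Omega:=\{s:\gamma(s)\ne0\}$. On its $k$-th piece, $\gamma$ has positive scalar product with $\nu_k$. So the image of this loop winds once around the origin, as the vectors $\nu_k$ do.

The loop is therefore not contractible in $\Omega$, which forces $\Omega=S^1$. Its degree times the winding number of $\gamma$ equals one, and the lemma follows.
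\end{proof}

\begin{lemma}\label{lm_homeo}
Let $K,K'\in\mathcal K_r$ and $\varepsilon>0$, and let $\Phi\colon\partial K'\to\partial K$ change all intrinsic distances by at most $\varepsilon$. Then there is a homeomorphism $h\colon\partial K'\to\partial K$ with $d_K(h(p),\Phi(p))\le C\varepsilon$ for all $p$.
\end{lemma}

\begin{proof}
We may assume that $\varepsilon$ is small. By radial projection, regard $\Phi$ as a map of the round sphere, with distance $d$, to itself. Then
\begin{equation}\label{eq_qi}
c\,d(p,q)-C\varepsilon\le d(\Phi(p),\Phi(q))\le C\,d(p,q)+C\varepsilon.
\end{equation}
Take a geodesic triangulation of the sphere with angles bounded below by an absolute constant and edge lengths comparable to $\rho:=C_4\varepsilon$, where $C_4$ is large. On each edge, replace $\Phi$ by the broken geodesic through the images of points spaced at most $\varepsilon$ apart. This gives a continuous map $\Psi$ of the $1$-skeleton, within $C\varepsilon$ of $\Phi$.

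Suppose that $\Psi(p)=\Psi(q)$ for points $p,q$ of different edges. By~\eqref{eq_qi}, $d(p,q)\le C\varepsilon$. So the edges share a vertex $v$, and $d(p,v)\le C\varepsilon$. Hence $\Psi(p)$ lies in the open disc $D_v$ of radius $C_3\varepsilon$ around $\Phi(v)$, where $C_3$ does not depend on $C_4$. If $C_4$ is large in terms of $C_3$, the closed discs $\overline{D_v}$ are disjoint, and $\overline{D_v}$ meets only the images of the edges at $v$.

In the image of each edge $vw$, choose a simple arc from $\partial D_v$ to $\partial D_w$ that meets the closed discs only at its ends. Extend it by radii to $\Phi(v)$ and $\Phi(w)$. This embeds the $1$-skeleton in the sphere, within $C\rho$ of $\Phi$.

The skeleton is $3$-connected, so the faces of this embedding are bounded exactly by the images of the boundaries of the triangles~\cite{Tut}. Each such boundary lies in a disc of radius $C\rho$. The corresponding face lies in the same disc, because the complement of the disc is connected and contains vertices of the embedded graph. By the Schoenflies theorem, the embedding extends over each triangle. This gives a homeomorphism within $C\rho$ of $\Phi$.
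\end{proof}

\end{document}
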